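# Online Learning of Volatility Models Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** ARCH, GARCH and related models forecast a Gaussian whose variance is linear in $d$ features. Their log-loss is not convex in the coefficients, so existing guarantees for learning them online rely on stochastic assumptions, a different loss, or superpolynomial computation. This paper gives polynomial-time forecasters with logarithmic regret on every sequence of features and real observations. Against all linear models whose variances lie in $[1,\kappa]$, we obtain regret $\frac d2\log T+\Delta$. The leading constant is optimal, and $\Delta$ is independent of $T$ and polynomial in $d$ for each fixed $\kappa$. The main tool is a polynomial of degree $\lceil2\sqrt\kappa\rceil$ that bounds the instantaneous regret with no additive approximation error. We derive guarantees for GARCH models of finite and unbounded order. Under the noisy XOR assumption, we also show that the exponent of $d$ must grow with $\kappa$ for every polynomial-time forecaster.

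## 1 Introduction

Many data streams are hard to predict in value but quite predictable in magnitude. Asset returns, for example, alternate between calm and turbulent periods. The standard description of such a stream is a centered Gaussian with variance $\mu=\langle w,x\rangle$, where $x$ holds recent squared observations and any available covariates. The ARCH and GARCH models [1, 2] are the best-known instances. They are fitted and compared using the negative log-likelihood

$$\tfrac12\log(2\pi\mu)+\frac{y^2}{2\mu}.$$

This loss is concave in $\mu$ whenever $\mu>2y^2$, which happens for more than half of the observations even when the model is correct. Shrinking the parameter set does not remove the difficulty.

Statistical treatments recover convexity by averaging. The likelihood of a well-specified linear covariance model is concave on a large region with high probability [3], and recursive GARCH estimation exploits local convexity [4]. Wintenberger [5] proves fast stochastic regret bounds for probabilistic forecasting under a stochastic exp-concavity condition. These arguments do not bound the regret on an arbitrary sequence.

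Individual-sequence methods need no generative model, but the efficient ones need a convex loss. Earlier work treats ARMA models with convex losses [6] and conditional variances with squared error [7]. Hall and Willett [8] learn additive dynamics in exponential families, provided that the loss is convex in the mean parameter. That condition fails for a Gaussian variance. Without convexity, one can mix over a grid of coefficients [9], which gives logarithmic regret in time exponential in $d$, or assume an oracle for non-convex optimization [10]. One can also replace the nonlinearity by a uniformly accurate polynomial [11, 12]. Logarithmic regret then calls for accuracy near $1/T$, hence degree of order $\sqrt\kappa\log T$, and the number of monomials is superpolynomial.

This leaves a basic question open: *can linear variance models be learned under their own log-loss, on arbitrary data, in polynomial time and with regret $\mathrm{poly}(d)\log T$?*

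We show that they can for every fixed ratio $\kappa$ between the largest and smallest variance, and that under a standard hardness assumption no single polynomial works for all $\kappa$. The positive result rests on the fact that the polynomial need only be accurate near the variance that the forecaster actually predicts. Farther away, its error is absorbed by the divergence between the two Gaussians. The required degree is therefore independent of $T$.

Several ingredients have precedents. One-sided polynomial approximation is used in reliable learning [13]. Choosing a prediction as the root of an equation comes from defensive forecasting [14]. Splitting regret into a divergence and a correlation with the residual also underlies loss outcome indistinguishability [15].

### 1.1 Organization of paper and main contributions

Section 2 defines the prediction game. Section 3 introduces the *Lifted Newton Step* (LNS), bounds its regret, and extends it to other losses. Section 4 combines LNS with a family of local forecasters to obtain our main result, regret $\frac d2\log T+\Delta$ in polynomial time (Theorem 5). Section 5 treats GARCH models, and Section 6 gives the computational lower bound. Section 7 concludes, and all proofs are in Appendix A.

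## 2 Problem formulation

Fix a dimension $d$, a horizon $T\ge2$, a radius $R\ge1$ and a range $\kappa\ge2$, all known to the Forecaster. In round $t$, the Environment reveals $x_t\in\mathbb R^d$ with Euclidean norm $\|x_t\|\le1$. The Forecaster announces a function $f_t\ge0$ on $\mathbb R$ with $\int f_t\le1$. The Environment then reveals $y_t\in\mathbb R$, and the Forecaster loses $-\log f_t(y_t)$. Normalizing $f_t$ could only decrease this loss. The observations are arbitrary and need not be bounded.

Let $\varphi_\mu$ denote the density of $\mathcal N(0,\mu)$.

**Definition 1 (Regret).** A vector $w$ is *admissible* if $\|w\|\le R$ and $1\le\langle w,x_t\rangle\le\kappa$ for all $t$. The regret with respect to an admissible $w$ is

$$\mathrm{Reg}_T(w)=\sum_{t=1}^T\log\frac{\varphi_{\langle w,x_t\rangle}(y_t)}{f_t(y_t)}.$$

The lower limit $1$ is a normalization. Regret is unchanged when $y_t$ and both forecasts are rescaled by a factor known at the start of round $t$. Thus $\kappa$ limits the disagreement among comparators within a round, while the overall scale of the data may vary freely over time.

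Running times count arithmetic operations, square roots, exponentials and logarithms, and include the cost of evaluating $f_t$ at a point. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 3 Lifted Newton Step

Let $n=\lceil2\sqrt\kappa\rceil$ and let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. For a predicted variance $\nu\in[1,\kappa]$, define

$$S(\mu)=\frac{\kappa\,\bigl(1-\mathcal T_n(1-2\mu/\kappa)\bigr)}{2n^2\mu},\qquad g_\nu(\mu)=(\nu-\mu)\left(\frac{1-S(\mu)}{\mu}+\frac{S(\mu)}{\nu}\right).$$

**Lemma 2 (Polynomial surrogate).** *The function $g_\nu$ is a polynomial $\sum_{j\le n}c_j\mu^j$ with $\sum_j|c_j|\kappa^j\le6^n$. For all $\mu,\nu\in[1,\kappa]$ and $y\in\mathbb R$, we have $g_1(\mu)\le0\le g_\kappa(\mu)$ and*

$$2\log\frac{\varphi_\mu(y)}{\varphi_\nu(y)}\le\Bigl(1-\frac{y^2}{\nu}\Bigr)g_\nu(\mu)-\frac{g_\nu(\mu)^2}{8\kappa}.\tag{1}$$

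Inequality (1) has no additive error, so summing it over time produces no term linear in $T$. To use it, we lift $w$ to its vector of monomials,

$$U(w)=\bigl(w^\alpha/R^{|\alpha|}\bigr)_{|\alpha|\le n}\in\mathbb R^N,\qquad N=\binom{d+n}{n}\le(d+1)^n.$$

Let $v_t(\nu)\in\mathbb R^N$ be the coefficient vector for which $\langle v_t(\nu),U(w)\rangle=g_\nu(\langle w,x_t\rangle)$ for all $w$. The algorithm maintains a vector $\Lambda_t\in\mathbb R^N$, which need not be the lift of any $w$. We write $\|z\|_A^2=z^\top Az$.

**Algorithm 1: Lifted Newton Step (LNS)**

Initialize $\widetilde\Lambda_1=0$, $A_0=I$ and $Y=4\kappa\log(T\sqrt{2\kappa})$. For $t=1,\dots,T$:

1. Observe $x_t$. Let $\Lambda_t$ be the projection of $\widetilde\Lambda_t$, in the norm $\|\cdot\|_{A_{t-1}}$, onto the cone
$$\mathcal K_t=\{\Lambda:\langle v_t(1),\Lambda\rangle\le0\le\langle v_t(\kappa),\Lambda\rangle\}.$$
2. Find $\nu_t\in[1,\kappa]$ with $\langle v_t(\nu_t),\Lambda_t\rangle=0$.
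3. Announce $f_t=(1-\frac1T)\varphi_{\nu_t}+\frac1T\varphi_{2\kappa}$ and observe $y_t$.
4. If $y_t^2\le Y$, set $v_t=v_t(\nu_t)$ and $e_t=1-y_t^2/\nu_t$. Otherwise set $v_t=0$ and $e_t=0$.
5. Set $A_t=A_{t-1}+v_tv_t^\top/(4\kappa)$ and $\widetilde\Lambda_{t+1}=\Lambda_t+e_tA_t^{-1}v_t$.

The root in step 2 exists by step 1 and the intermediate value theorem. Since $\nu g_\nu$ is quadratic in $\nu$, finding it means solving a quadratic equation.

Step 5 is an online Newton step [16]. Between two such steps we apply a data-dependent map that is non-expansive and fixes the comparator. The potential argument is unaffected by such maps, as in the analysis of contractive dynamics in [8] and of changing constraint sets in [17].

### 3.1 Regret of LNS

**Theorem 3 (Regret of LNS).** *Algorithm 1 uses $O(N^2)$ operations per round. For every sequence and every admissible $w$,*

$$\mathrm{Reg}_T(w)\le2+\frac N4+\kappa Y^2N\log\bigl(1+T(6R\sqrt d)^{2n}\bigr).\tag{2}$$

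*In particular, $\mathrm{Reg}_T(w)\le C\kappa^4(d+1)^n\log^3(\kappa RdT)$. If $y_t^2\le B$ for a known $B\ge1$, then the variant with $Y=B$ and Gaussian forecasts $f_t=\varphi_{\nu_t}$ also satisfies (2).*

The degree in Lemma 2 is nearly the smallest possible. Suppose a polynomial $g$ satisfies (1) at $\nu=1$. Taking $y=0$ and $y\to\infty$ gives $-\log\mu\le g(\mu)\le1/\mu-1$ on $[1,\kappa]$. Hence $g'(1)=-1$ and $|g|\le\log\kappa$. Markov's inequality for polynomials then forces degree at least $\sqrt{(\kappa-1)/(2\log\kappa)}$.

### 3.2 Other losses and links

The same mechanism applies to other models, with a less explicit degree. Let $I$ be a compact interval, let $h\in C^2(I)$ have $h'>0$, and let $Z\in C^2(h(I))$ have $Z''>0$. Consider the loss

$$\ell(\mu,y)=Z(h(\mu))-y\,h(\mu),\qquad\mu\in I,\quad|y|\le B.$$

The Forecaster now predicts a point $\nu_t\in I$. It competes with all $w$ such that $\|w\|\le R$ and $\langle w,x_t\rangle\in I$ for every $t$. We assume that $h$, $h'$ and $Z'$ can be evaluated.

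**Theorem 4 (Smooth links).** *There are constants $n'$ and $C'$, depending only on $h,Z,I,B$, such that regret $C'd^{n'}\log(RdT)$ is achievable in time polynomial in $d$ and $T$. Regret $C''\sqrt T$ is also achievable in polynomial time, where $C''$ may depend on $R$ as well but not on $d$.*

Taking $Z(\theta)=\theta^2/2$ covers a sigmoid neuron under squared loss, whose empirical risk can have exponentially many local minima [18].

## 4 Prediction with a finite family of local models

In Theorem 3, the lifted dimension $N$ multiplies the logarithms of $T$. We now move it into an additive constant. For short horizons, LNS already suffices. For long horizons, polynomial time allows us to cover the coefficient space by cells of diameter about $1/\log^2T$. Such a cover is far too coarse for prediction from the cell centers, but a quadratic surrogate is accurate enough within each cell.

Set

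$$\theta=\frac1{\log T},\qquad\epsilon=\theta^2,\qquad\delta=\frac\epsilon4,\qquad\eta=\frac1{1+\theta},$$

and define

$$H_{\nu,y}(u)=\frac1{\sqrt{2\pi\nu}}\exp\left\{-\frac12\Bigl(u-\frac{1+\epsilon}2u^2\Bigr)-\frac{y^2}{2\nu}\bigl(1-u+(1-\epsilon)u^2\bigr)\right\}.$$

Each local forecaster runs exponential weights with a Gaussian prior and a quadratic surrogate, as in [19, 20]. Our surrogate loss can be concave, so an extra tilting step keeps the Gaussian concentrated.

**Algorithm 2: Local forecaster with center $w_0$**

Initialize $G_1$ as the density of $\mathcal N(w_0,\delta^2I)$. For $t=1,\dots,T$:

1. If $\langle w_0,x_t\rangle<1-\delta/2$, announce $\varphi_1$, set $G_{t+1}=G_t$, and go to the next round.
2. Set $G_t'(w)\propto G_t(w)\exp\{\lambda_t(\delta^2-\langle w-w_0,x_t\rangle^2)\}$, where $\lambda_t\ge0$ is the smallest value for which $\mathbb E_{G_t'}\langle w-w_0,x_t\rangle^2\le\delta^2$.
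3. Set $\nu_t=\mathbb E_{G_t'}\langle w,x_t\rangle$ and $u_t(w)=\langle w,x_t\rangle/\nu_t-1$.
4. Announce $f_t(y)=\bigl(\mathbb E_{G_t'}H_{\nu_t,y}(u_t(w))^\eta\bigr)^{1/\eta}$ and observe $y_t$.
5. Set $G_{t+1}(w)=G_t'(w)\bigl(H_{\nu_t,y_t}(u_t(w))/f_t(y_t)\bigr)^\eta$.

The *combined forecaster* uses a sufficiently large absolute constant $C_0$. If $\log T<C_0d\log(2Rd)$, it runs LNS. Otherwise it runs Algorithm 2 from every point of a grid of spacing $\delta/\sqrt d$ covering $[-R,R]^d$. It then forms the Bayesian mixture, with uniform prior, of these forecasters and the constant forecaster $\varphi_{2\kappa}$.

**Theorem 5 (Optimal leading term in polynomial time).** *The combined forecaster uses $O(N^2+d^2T)$ operations per round. For every sequence and every admissible $w$,*

$$\mathrm{Reg}_T(w)\le\frac d2\log T+\Delta,\qquad\Delta=C\kappa^4(d+1)^{\lceil2\sqrt\kappa\rceil+3}\log^3(\kappa Rd).$$

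*Conversely, if $R\ge2\sqrt d$ and $d$ divides $T$, every forecaster has regret at least $\frac d2\log(T/d)-Cd$ on some sequence.*

The converse is the classical redundancy bound [21]. The upper bound shows that restricting to polynomial time costs an amount that does not grow with $T$.

## 5 GARCH models

A GARCH model with $p$ observation lags and $q$ variance lags forecasts $\varphi_{\sigma_t^2}$, where

$$\sigma_t^2=\omega+\sum_{i=1}^p\alpha_iy_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2.\tag{3}$$

All coefficients are nonnegative, and $y_s=0$ for $s\le0$. Regret is defined as before, with $\sigma_t^2$ in place of $\langle w,x_t\rangle$.

For $B\ge1$, call the model *$B$-regular* if

$$\sum_j\beta_j<1,\qquad\sum_i\alpha_i+\sum_j\beta_j\le1,\qquad\bar\omega:=\frac{\omega}{1-\sum_j\beta_j}\in[1,B],$$

and it is initialized with $\sigma_s^2=\bar\omega$ for $s\le0$. Integrated GARCH models are allowed.

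### 5.1 Models of finite order

**Corollary 6.**

*(a) Arbitrary observations. Consider the models (3) with $\sigma_s^2=0$ for $s\le0$, in which each coefficient lies between a known positive value and $\kappa$ times that value. There is a forecaster whose regret against all these models, on every real sequence, is at most*

$$\Bigl(\frac{p+1}2+2q\Bigr)\log T+q\log\kappa+1+\Delta,$$

*where $\Delta$ is evaluated at $d=p+1$ and $R=\kappa\sqrt d$. For fixed $q$ and $\kappa$, its running time is polynomial in $p$ and $T$.*

*(b) Bounded observations. Suppose $y_t^2\le B$ and fix $\rho<1$. Let*

$$n=\lceil2\sqrt{2B}\rceil,\qquad d=1+p+q\Bigl\lceil\frac{\log(B^2T)}{1-\rho}\Bigr\rceil.$$

*There is a forecaster with Gaussian forecasts whose regret against all $B$-regular models with $\sum_j\beta_j\le\rho$ is at most $CB^4(d+1)^n\log(BdT)$. It uses $O((d+1)^{2n})$ operations per round.*

Part (a) requires neither stationarity nor any bound on the observations. In part (b), for fixed $B$ and $\rho$, the regret and the time per round are polynomial in $p$, $q$ and $\log T$.

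### 5.2 Models of all orders

Replacing the Newton step by exponential weights makes the regret depend only logarithmically on the dimension. We can then use every lag.

**Theorem 7 (Regret against all orders).** *Suppose $y_t^2\le B$, and let $n=\lceil2\sqrt{2B}\rceil$. There is a forecaster with Gaussian forecasts, using $O(n(2T)^n)$ operations per round, whose regret against every $B$-regular model of every order is at most*

$$B\,6^n\sqrt{nT\log(2T)}.$$

No bound on the memory of the model is needed here.

## 6 A computational lower bound

With unlimited computation, a grid mixture has regret $O(d\log(\kappa RdT))$. We now show that efficient forecasters cannot have such a mild dependence on $\kappa$.

A *$K$-XOR sample* on $m$ variables consists of a uniformly random $K$-element set $E\subseteq\{1,\dots,m\}$ and a bit $b$. In the *random* case, $b$ is uniform and independent of $E$. In the *planted* case, there is a secret $s\in\{0,1\}^m$, and $b$ is $\bigoplus_{i\in E}s_i$ flipped independently with probability $1/4$.

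**Noisy XOR assumption.** There is $c_0>0$ such that the following holds for every sufficiently large constant $K$. No randomized polynomial-time algorithm, given $\lfloor m^{c_0K}\rfloor$ independent samples, accepts with probability at least $1/2$ for every planted secret and with probability $o(1)$ in the random case.

Assumptions of this form are standard [22, 23]. They are supported by sum-of-squares lower bounds for every $c_0<1/2$ [24].

**Theorem 8 (The exponent must grow with the range).** *Under the noisy XOR assumption there is $c>0$ such that the following holds for every sufficiently large fixed $\kappa$, with $R=d$. No forecaster running in time polynomial in $d$ and $T$ guarantees*

$$\mathrm{Reg}_T(w)\le d^{\,c\log\kappa/(\log\log\kappa)^2}\sqrt T$$

*for all $d$ and $T$, all sequences and all admissible $w$. This includes randomized forecasters that meet the bound with probability $2/3$ on each fixed sequence.*

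The forecaster may announce arbitrary densities, and the degree of its polynomial running time may depend on $\kappa$. The proof interpolates parity on the bulk of a binomial distribution, a device used by Daniely [23] for halfspaces.

## 7 Conclusions and future directions

For every fixed range $\kappa$, linear variance models can be learned on arbitrary data in polynomial time, with the optimal leading term $\frac d2\log T$. Non-convexity costs an additive polynomial in $d$. Under the noisy XOR assumption, the degree of that polynomial must be unbounded in $\kappa$.

We have not determined this degree exactly: our bounds place it between orders $\log\kappa/(\log\log\kappa)^2$ and $\sqrt\kappa$. Our hard instances also use covariates of both signs, so they leave open whether pure ARCH models admit a better dependence on $\kappa$. Multivariate volatility models are a natural next target.

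## A Proofs

We use three standard facts.

- **(F1)** The Bayesian mixture of $M$ forecasters with uniform prior has cumulative log-loss at most that of the best one plus $\log M$ [9, Ch. 9].
- **(F2)** For gain vectors in $[-G,G]^M$, exponential weights tuned to $T$ has regret at most $G\sqrt{2T\log M}$ against every fixed probability vector [9, Thm. 2.2].
- **(F3)** If $A_0=I$ and $A_t=A_{t-1}+z_tz_t^\top$, then $\sum_{t\le T}z_t^\top A_t^{-1}z_t\le\log\det A_T$ [16].

We also use the following direct consequence of the Gaussian density formula:

$$\log\frac{\varphi_\mu(y)}{\varphi_{2\kappa}(y)}\le\frac12\log(2\kappa)-\frac{y^2}{4\kappa}\qquad\text{for }\mu\in[1,\kappa].\tag{4}$$

### A.1 Proof of Lemma 2

Since $\mathcal T_n(1)=1$ and $\mathcal T_n'(1)=n^2$, the function $S$ is a polynomial of degree $n-1$ with $S(0)=1$. Hence $(1-S)/\mu$ is a polynomial, and $g_\nu$ has degree at most $n$.

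For a polynomial $P=\sum_jp_j\mu^j$, let $|P|_\kappa=\sum_j|p_j|\kappa^j$. This norm is submultiplicative. All roots of $\mathcal T_n(1-2\mu/\kappa)$ are positive, so its coefficients alternate in sign and its norm is $\mathcal T_n(3)\le6^n$. Thus $|S|_\kappa\le6^n/(2n^2)$. Both $(1-S)/\mu$ and $S/\nu$ have norm at most $|S|_\kappa$, and $|\nu-\mu|_\kappa\le2\kappa$. Therefore $|g_\nu|_\kappa\le4\kappa|S|_\kappa\le6^n$.

Now fix $\mu,\nu\in[1,\kappa]$. Write $r=\mu/\nu$, $\zeta=y^2/\nu$, $S=S(\mu)$ and $g=g_\nu(\mu)$. Since $|\mathcal T_n|\le1$ on $[-1,1]$,

$$0\le S\le\frac{\kappa}{n^2\mu}\le\frac1{4\mu}\le\frac1{4\max(1,r)}.\tag{5}$$

In particular $g$ has the sign of $\nu-\mu$, which gives the two endpoint inequalities. Moreover,

$$g=(1-r)\Bigl(\frac{1-S}r+S\Bigr)=\frac{1-r}r-S\,\frac{(1-r)^2}r.\tag{6}$$

By (5), the first form gives $|g|\le\frac54|1-r|/r$. The second form gives $1-1/r\le-g$.

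The function $1-r+r\log r$ and its derivative vanish at $r=1$, and its second derivative is $1/r$. It is therefore at least $(1-r)^2/(2\max(1,r))$. Using (5), (6) and $r\ge1/\kappa$,

$$g+\log r=\frac{1-r+r\log r-S(1-r)^2}{r}\ge\frac{(1-r)^2}{4r\max(1,r)}=\frac{\min(1,r)}4\cdot\frac{(1-r)^2}{r^2}\ge\frac{g^2}{8\kappa}.$$

Combining these bounds,

$$2\log\frac{\varphi_\mu(y)}{\varphi_\nu(y)}=-\log r+\zeta\Bigl(1-\frac1r\Bigr)\le g-\frac{g^2}{8\kappa}-\zeta g.\qquad\Box$$

### A.2 Proof of Theorem 3

Fix an admissible $w$, and write $U=U(w)$ and $\mu_t=\langle w,x_t\rangle$. Then $\|U\|^2\le N$, and $U\in\mathcal K_t$ by Lemma 2. Let $D_t=\|U-\widetilde\Lambda_t\|_{A_{t-1}}^2$. Projection onto a convex set containing $U$ gives $\|U-\Lambda_t\|_{A_{t-1}}^2\le D_t$.

Put $\gamma_t=\langle v_t,U\rangle$. By step 2, we also have $\gamma_t=\langle v_t,U-\Lambda_t\rangle$. Expanding step 5,

$$D_{t+1}\le D_t+\frac{\gamma_t^2}{4\kappa}-2e_t\gamma_t+e_t^2\,v_t^\top A_t^{-1}v_t.$$

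Since $|e_t|\le Y$, summing over $t$ and applying (F3) yields

$$2\sum_t\Bigl(e_t\gamma_t-\frac{\gamma_t^2}{8\kappa}\Bigr)\le N+4\kappa Y^2\log\det A_T.\tag{7}$$

The multinomial theorem and Lemma 2 give

$$\|v_t\|\le\|v_t\|_1\le\sum_j|c_j|(R\|x_t\|_1)^j\le(6R\sqrt d)^n.$$

Hence $\log\det A_T\le N\log(1+T(6R\sqrt d)^{2n})$.

If $y_t^2>Y$, then $f_t\ge\varphi_{2\kappa}/T$ and (4) show that round $t$ has nonpositive regret. Its term in (7) is zero. If $y_t^2\le Y$, then $\gamma_t=g_{\nu_t}(\mu_t)$, and (1) bounds the regret of the round by

$$\frac12\Bigl(e_t\gamma_t-\frac{\gamma_t^2}{8\kappa}\Bigr)-\log\Bigl(1-\frac1T\Bigr).$$

Since $-T\log(1-1/T)\le2$, inequality (2) follows from (7). For the bounded variant, the first case never occurs and the term $-\log(1-1/T)$ is absent.

The matrix $A_t^{-1}$ can be maintained by rank-one updates. Projection onto two halfspaces requires checking at most four sets of active constraints. These steps, and the computation of $v_t(\cdot)$, take $O(N^2)$ operations. $\Box$

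### A.3 Proof of Theorem 4

Constants in this proof may depend on $h,Z,I,B$. Let $e=Z'(h(\nu))-y$, so that $|e|\le G$ for a constant $G>0$. Both $h'$ and $Z''$ are bounded away from zero. Taylor's theorem for $Z$ therefore gives a constant $c_1>0$ with

$$\ell(\nu,y)-\ell(\mu,y)\le e\,\bigl(h(\nu)-h(\mu)\bigr)-2c_1(\mu-\nu)^2.$$

Let $\tau=\min\{2c_1/G,\ (\min h')/|I|\}$. By the Weierstrass theorem there is a polynomial $P$ with $|h''-P''|\le\tau$ on $I$. Let $n'=\max(1,\deg P)$, and redefine

$$g_\nu(\mu)=P(\nu)-P(\mu)+\bigl(h'(\nu)-P'(\nu)\bigr)(\nu-\mu).$$

Taylor's theorem for $h-P$ gives $|h(\nu)-h(\mu)-g_\nu(\mu)|\le\frac\tau2(\mu-\nu)^2$. Thus $g_\nu(\mu)$ has the sign of $\nu-\mu$ and is $O(|\nu-\mu|)$. For some $c_2>0$, it follows that

$$\ell(\nu,y)-\ell(\mu,y)\le e\,g_\nu(\mu)-c_1(\mu-\nu)^2\le e\,g_\nu(\mu)-c_2\,g_\nu(\mu)^2.\tag{8}$$

Run Algorithm 1 with this $g_\nu$ and this $e$, with the endpoints of $I$ in place of $1$ and $\kappa$, and with $2c_2$ in place of $1/(4\kappa)$. No round is skipped.

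For step 2, bisect until the sign change is confined to an interval $[\nu',\nu'']$ of length at most $1/T$. Predict $\nu'$, and let $v_t$ be a convex combination of $v_t(\nu')$ and $v_t(\nu'')$ that is orthogonal to $\Lambda_t$. On $I^2$, the function $g_\nu(\mu)$ is bounded and Lipschitz in $\nu$. Replacing $g_{\nu'}(\mu_t)$ by $\langle v_t,U\rangle$ in (8) therefore costs $O(1/T)$ per round. The argument of Section A.2 now gives the first claim.

For the second claim, use the lift $U(w)=((w/R)^{\otimes j})_{j\le n'}$ and the coefficient vectors $(c_j(Rx_t)^{\otimes j})_{j\le n'}$. Their Euclidean norms are bounded independently of $d$. Use Euclidean projections and the update $\widetilde\Lambda_{t+1}=\Lambda_t+e_tv_t/\sqrt T$. Expanding $\|U-\widetilde\Lambda_{t+1}\|^2$ and summing gives

$$\sum_te_t\langle v_t,U\rangle\le\frac{\sqrt T}2\Bigl(\|U\|^2+G^2\max_t\|v_t\|^2\Bigr).$$

Together with (8), this proves the claim. $\Box$

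### A.4 Proof of Theorem 5

If $\log T<C_0d\log(2Rd)$, Theorem 3 already bounds the regret by $\Delta$. Assume from now on that $\log T\ge C_0d\log(2Rd)$. By the choice of $C_0$, we may take $\theta$ smaller than any required absolute constant. The number $M$ of grid points satisfies

$$M\le(4R\sqrt d/\delta)^d=(16R\sqrt d\log^2T)^d\le T.$$

**The local forecasters are well defined.** Suppose $G_t$ is Gaussian, and let $\langle w-w_0,x_t\rangle$ have mean $a$ and variance $b$ under it. Tilting by $\lambda$ multiplies both by $z=1/(1+2\lambda b)$. So either $\lambda_t=0$, or $\lambda_t$ is found by solving $a^2z^2+bz=\delta^2$.

After step 2, we have $|\nu_t-\langle w_0,x_t\rangle|\le\delta$, and hence $\nu_t\ge1/2$. Under $G_t'$, the variable $u_t(w)$ is a centered Gaussian with variance $V\le4\delta^2\le\epsilon^2$. The coefficient of $u^2$ in $\eta\log H_{\nu,y}(u)$ is at most $1/2$. The expectation in step 4 is therefore a finite Gaussian integral, and $G_{t+1}$ is again a Gaussian density. Every update has rank one and costs $O(d^2)$ operations.

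**The forecasts have mass at most one.** For $u,u'\in\mathbb R$, let $s=(u+u')/2$ and $Q=(u^2+u'^2)/2$, so that $s^2\le Q$. Direct integration gives

$$\int\sqrt{H_{\nu,y}(u)H_{\nu,y}(u')}\,dy=e^{F(u,u')},$$

where

$$F(u,u')=-\frac s2+\frac{1+\epsilon}4Q-\frac12\log\bigl(1-s+(1-\epsilon)Q\bigr).$$

The argument of the logarithm is at least $1/2$. Taylor expansion for $Q\le1$, and crude bounds for $Q>1$, show that

$$|F|\le CQ,\qquad\Bigl|F-\frac{s^2-(1-3\epsilon)Q}4\Bigr|\le CQ^{3/2}.$$

Let $u$ and $u'$ each have law $\mathcal N(0,V)$. Then $\mathbb EQ=V$. Also, $\mathbb Es^2=V$ if $u=u'$, and $\mathbb Es^2=V/2$ if they are independent. In both cases $\mathbb EQ^{3/2}\le C\epsilon V$, and $\mathbb E[F^2e^{|F|}]\le CV^2$ because $V$ is small. Using $e^F\le1+F+F^2e^{|F|}$, we obtain

$$Z_1:=\int\mathbb EH\,dy\le1+C\epsilon V,\qquad Z_2:=\int\bigl(\mathbb E\sqrt H\bigr)^2dy\le1-\frac V8+C\epsilon V,$$

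where $H=H_{\nu_t,y}(u)$. Since $1/\eta=(1-\theta)+2\theta$, interpolation of moments gives

$$f_t(y)\le(\mathbb EH)^{1-\theta}\bigl(\mathbb E\sqrt H\bigr)^{2\theta}.$$

Hölder's inequality in $y$ now yields

$$\int f_t\le Z_1^{1-\theta}Z_2^\theta\le\exp\{V(C\theta^2-\theta/8)\}\le1.$$

**The regret of the nearest center.** Fix an admissible $w^*$ and a grid point $w_0$ with $\|w^*-w_0\|\le\delta/2$. This forecaster never skips a round. Also $|u_t(w^*)|\le3\delta\le\epsilon$. For $|u|\le\epsilon\le1/3$,

$$\frac1{1+u}\ge1-u+(1-\epsilon)u^2,\qquad\log(1+u)\ge u-\frac{1+\epsilon}2u^2.$$

Therefore $H_{\nu_t,y_t}(u_t(w^*))\ge\varphi_{\langle w^*,x_t\rangle}(y_t)$.

The normalizing constant in step 2 is convex in $\lambda$ and equals $1$ at $\lambda=0$. If $\lambda_t>0$, its derivative vanishes at $\lambda_t$. In either case it is at most $1$, so $G_t'(w^*)\ge G_t(w^*)e^{3\lambda_t\delta^2/4}$. Write $L=\sum_t\lambda_t$, and let $\mathrm{Reg}^0$ be the regret of this local forecaster against $w^*$. Step 5 gives

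$$\eta\,\mathrm{Reg}^0+\tfrac34\delta^2L\le\log\frac{G_{T+1}(w^*)}{G_1(w^*)}.\tag{9}$$

Step 2 adds $2\lambda_tx_tx_t^\top$ to the precision matrix. Step 5 adds at most $(y_t^2/\nu_t^3)x_tx_t^\top\preceq8y_t^2I$. Put $W=2d\delta^{-2}+8\sum_ty_t^2$. The final precision matrix then has all eigenvalues at most $W+2L$. Hence the right side of (9) is at most

$$1+\frac d2\log\bigl(\delta^2(W+2L)\bigr)\le1+\frac d2\log(\delta^2W)+\frac{\delta^2L}2.$$

It follows that

$$\mathrm{Reg}^0\le(1+\theta)\Bigl(1+\frac d2\log(\delta^2W)\Bigr).\tag{10}$$

**The regret of the mixture.** If $\sum_ty_t^2\le4\kappa T\log(2\kappa)$, then $W\le Cd\kappa^2T$. Apply (F1) and (10). The term $d\log\delta$ in (10) cancels the term $d\log(1/\delta)$ in the bound on $\log(M+1)$. Since $\theta\log T=1$, we get

$$\mathrm{Reg}_T(w^*)\le\frac d2\log T+Cd\log(\kappa Rd).$$

Otherwise, (4) shows that the constant forecaster has regret at most $-\frac T2\log(2\kappa)\le-T\log2$. Since $M+1\le T+1\le2^T$, the mixture has nonpositive regret. This proves the upper bound.

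**The converse.** Let each standard basis vector serve as $x_t$ in $k=T/d$ rounds. Every $w\in[1,2]^d$ is admissible. The product of the forecasts has integral at most one over $\mathbb R^T$, so the worst-case regret is at least

$$d\log\int_{\mathbb R^k}\sup_{\mu\in[1,2]}\prod_{i\le k}\varphi_\mu(y_i)\,dy.$$

Restrict the integral to points whose mean square lies in $[1,2]$, and take $\mu$ equal to that mean square. By the chi-squared density and Stirling's formula, the integral is at least

$$\frac{(k/2)^{k/2}e^{-k/2}}{\Gamma(k/2)}\int_1^2\frac{d\mu}\mu\ge c\sqrt k.\qquad\Box$$

### A.5 Proof of Corollary 6

**(a)** Fix $\beta$. As with the additive dynamics in [8], the prediction is linear in the remaining coefficients and can be computed recursively:

$$\sigma_t^2=\langle(\omega,\alpha),K_t\rangle,\qquad K_t=(1,y_{t-1}^2,\dots,y_{t-p}^2)+\sum_j\beta_jK_{t-j},$$

with $K_s=0$ for $s\le0$. Let $\underline w$ be the vector of known lower bounds for $(\omega,\alpha)$. Put $s_t=\langle\underline w,K_t\rangle>0$ and $x_{t,i}=\underline w_iK_{t,i}/s_t$. Then $x_t$ is a probability vector, and $\sigma_t^2/s_t=\langle w,x_t\rangle$ for a fixed $w\in[1,\kappa]^d$. Theorem 5 thus applies to the observations $y_t/\sqrt{s_t}$.

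Cover the range of each $\beta_j$ by a geometric grid of ratio $e^{1/T^2}$. Each grid needs at most $\kappa T^2$ points. The variance $\sigma_t^2$ is a polynomial in $\beta$ with nonnegative coefficients and degree less than $T$. Rounding $\beta$ upward therefore multiplies it by a factor in $[1,e^{1/T}]$. This increases the loss by at most $1/(2T)$ per round, whatever the value of $y_t$. Applying (F1) to the product grid completes the proof.

**(b)** Let $\alpha(z)=\sum_i\alpha_iz^i$ and $\beta(z)=\sum_j\beta_jz^j$. A $B$-regular model has the expansion

$$\sigma_t^2=\bar\omega+\sum_{i\ge1}a_iy_{t-i}^2,\qquad\sum_ia_iz^i=\alpha(z)\sum_{l\ge0}\beta(z)^l.\tag{11}$$

Here $a_i\ge0$ and $\sum_ia_i=\alpha(1)/(1-\beta(1))\le1$.

Let $k=\lceil\log(B^2T)/(1-\rho)\rceil$. Only terms with $l>k$ contribute to lags beyond $p+kq$, so those lags have total weight at most $\rho^k\le1/(B^2T)$. Deleting them leaves the variance in $[1,2B]$ and changes it by at most $1/(BT)$. The loss is $B/2$-Lipschitz in the variance on this interval, so the total loss changes by at most $1/2$.

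Now apply the bounded variant of Theorem 3 with

$$x_t=\frac{(1,y_{t-1}^2,\dots,y_{t-d+1}^2)}{B\sqrt d},\qquad\kappa=2B,\qquad R=2B^2\sqrt d.\qquad\Box$$

### A.6 Proof of Theorem 7

Let $\kappa=2B$. Use the $d=2T$ unnormalized features $b+y_{t-i}^2$, for $b\in\{1,B\}$ and $1\le i\le T$. All of them lie in $[1,\kappa]$. By (11), every $B$-regular model satisfies $\sigma_t^2=\langle w,x_t\rangle$ for a fixed probability vector $w$. Any unused weight is placed on lag $T$, where $y_{t-T}=0$.

Let $U=w^{\otimes n}$, a probability vector on $n$-tuples of features. With $c_j$ the coefficients of $g_\nu$, define

$$v_t(\nu)_{i_1,\dots,i_n}=\sum_{j=0}^nc_j\,x_{t,i_1}\cdots x_{t,i_j}.$$

Then $\langle v_t(\nu),U\rangle=g_\nu(\sigma_t^2)$, and $\|v_t(\nu)\|_\infty\le6^n$ by Lemma 2.

Let $\Lambda_t$ be the exponential weights distribution for the past gain vectors $e_sv_s(\nu_s)$. Announce $\varphi_{\nu_t}$, choosing $\nu_t$ and $e_t$ by the first rule that applies:

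- If $\langle v_t(1),\Lambda_t\rangle>0$, take $\nu_t=1$ and $e_t=-B$.
- If $\langle v_t(\kappa),\Lambda_t\rangle<0$, take $\nu_t=\kappa$ and $e_t=1$.
- Otherwise take a root $\nu_t$ of $\langle v_t(\nu),\Lambda_t\rangle$ in $[1,\kappa]$, and $e_t=1-y_t^2/\nu_t$.

We have $-B\le1-y_t^2/\nu_t\le1$ and $g_1\le0\le g_\kappa$. Thus, in all three cases,

$$\Bigl(1-\frac{y_t^2}{\nu_t}\Bigr)g_{\nu_t}(\sigma_t^2)\le e_t\,g_{\nu_t}(\sigma_t^2)\le e_t\langle v_t(\nu_t),U-\Lambda_t\rangle.$$

Sum over $t$, and use (1) and (F2) with $G=B6^n$ and $M=(2T)^n$. $\Box$

### A.7 Proof of Theorem 8

**Parameters.** For a large even $K$, set

$$r=\lceil\sqrt{K\log K}\rceil,\qquad D=4r,\qquad\kappa_K=1+2K^{4r+2}.$$

Choose the largest even $K$ with $\kappa_K\le\kappa$. Then $\log\kappa=\Theta(\sqrt K\log^{3/2}K)$, and so

$$K/D=\Theta\bigl(\log\kappa/(\log\log\kappa)^2\bigr).$$

It suffices to rule out regret $d^{c_0K/(4D)}\sqrt T$.

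Let $P$ be the polynomial of degree at most $2r$ with $P(j)=j\bmod2$ at the integers $j$ satisfying $|j-K/2|\le r$. Lagrange's formula gives $|P|\le K^{2r+1}$ on $[0,K]$.

For a standard normal variable, define $\tau\in(0,1)$ so that its second moment is $1+\tau$ conditionally on its absolute value exceeding the median absolute value. On the complementary event, the second moment is $1-\tau$. Put $\mu_0=1/(1-\tau/2)<2$.

**The reduction.** We turn each of $T=\lfloor m^{c_0K}\rfloor$ samples $(E,b)$ into one round. Draw independent uniform bits $(\xi_i)_{i\in E}$ and set $b'=b\oplus\bigoplus_{i\in E}\xi_i$. Draw $y$ from $\mathcal N(0,\mu_0)$, conditioned on $|y|$ being above its median if $b'=1$ and below it if $b'=0$.

For $s\in\{0,1\}^m$, define

$$J(s)=\sum_{i\in E}(s_i\oplus\xi_i),\qquad\mu(s)=1+\mu_0\tau\,P(J(s))^2\in[1,\kappa_K].$$

The function $J$ is affine in $s$. Hence $\mu$ is represented on $\{0,1\}^m$ by a multilinear polynomial of degree at most $D$. Its coefficient vector is computable from $(E,\xi)$ and has norm at most a constant $C_K$.

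Let $x$ be this vector divided by $C_K$. Let $w(s)$ be $C_K$ times the vector of multilinear monomials of $s$ of degree at most $D$. Then $\langle w(s),x\rangle=\mu(s)$. For large $m$, the dimension satisfies $d\le m^D$, and $\|w(s)\|\le C_K\sqrt d\le d$. Every $w(s)$ is therefore admissible.

Run the forecaster on these rounds. Set $\gamma=-\frac1{16}\log(1-\tau^2/4)>0$, and accept if

$$X:=\sum_{t=1}^T\log\frac{f_t(y_t)}{\varphi_{\mu_0}(y_t)}\ge\gamma T.$$

**The random case.** Each $y_t$ has law $\mathcal N(0,\mu_0)$, independently of $x_t$ and the past. Thus $\mathbb Ee^X\le1$, and the test accepts with probability at most $e^{-\gamma T}$.

**The planted case.** For the true secret $s$, the variable $J=J(s)$ is binomial with parameters $K$ and $1/2$. The bit $b'$ equals its parity with probability $3/4$. Hence $\mu^*=\mathbb E[y^2\mid J]$ equals $\mu_0(1-\tau/2)=1$ for even $J$, and $\mu_0(1+\tau/2)=1+\mu_0\tau$ for odd $J$. The two parities are equally likely, so

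$$\mathbb E\log\frac{\varphi_{\mu^*}(y)}{\varphi_{\mu_0}(y)}=\frac12\log\mu_0-\frac12\mathbb E\log\mu^*=4\gamma.$$

We have $\mu(s)=\mu^*$ unless $|J-K/2|>r$. By Hoeffding's inequality, this exception has probability at most $2/K^2$. When it occurs,

$$\log\frac{\varphi_{\mu^*}(y)}{\varphi_{\mu(s)}(y)}\le\frac12\log\kappa_K+\frac{y^2}2,$$

and $\mathbb E[y^2\mid J]\le3$. For large $K$, it follows that

$$\mathbb E\log\frac{\varphi_{\mu(s)}(y)}{\varphi_{\mu_0}(y)}\ge4\gamma-\frac{\log\kappa_K+3}{K^2}\ge3\gamma.$$

These log-ratios are independent across rounds, with variance bounded in terms of $K$. By Chebyshev's inequality, their sum is at least $2\gamma T$ with probability $1-o(1)$. The statistic $X$ equals this sum minus $\mathrm{Reg}_T(w(s))$. The assumed regret is at most $m^{c_0K/4}\sqrt T=o(T)$, so the test accepts with probability at least $2/3-o(1)$.

Both cases leave a margin linear in $T$, so the logarithms need only be evaluated to constant accuracy. The test runs in time polynomial in $m$, contradicting the assumption. $\Box$

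## References

[1] R. F. Engle, "Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation," *Econometrica*, 1982.

[2] T. Bollerslev, "Generalized autoregressive conditional heteroskedasticity," *J. Econometrics*, 1986.

[3] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. Royal Statistical Society B*, 2017.

[4] N. Werge and O. Wintenberger, "AdaVol: An adaptive recursive volatility prediction method," *Econometrics and Statistics*, 2022.

[5] O. Wintenberger, "Stochastic online convex optimization. Application to probabilistic time series forecasting," arXiv:2102.00729.

[6] O. Anava, E. Hazan, S. Mannor, and O. Shamir, "Online learning for time series prediction," *COLT*, 2013.

[7] O. Anava and S. Mannor, "Heteroscedastic sequences: Beyond Gaussianity," *ICML*, 2016.

[8] E. C. Hall and R. M. Willett, "Online convex optimization in dynamic environments," *IEEE J. Selected Topics in Signal Processing*, 2015. arXiv:1307.5944.

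[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[10] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," *ALT*, 2020.

[11] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, "Agnostically learning halfspaces," *SIAM J. Computing*, 2008.

[12] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM J. Computing*, 2011.

[13] V. Kanade and J. Thaler, "Distribution-independent reliable learning," *COLT*, 2014.

[14] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[15] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder, "Loss minimization through the lens of outcome indistinguishability," *ITCS*, 2023.

[16] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

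[17] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford, "Efficient second order online learning by sketching," *NIPS*, 2016.

[18] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially many local minima for single neurons," *NIPS*, 1995.

[19] D. van der Hoeven, T. van Erven, and W. Kotłowski, "The many faces of exponential weights in online learning," *COLT*, 2018.

[20] R. Jézéquel, P. Gaillard, and A. Rudi, "Mixability made efficient: Fast online multiclass logistic regression," *NeurIPS*, 2021.

[21] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Information Theory*, 1996.

[22] M. Alekhnovich, "More on average case vs approximation complexity," *FOCS*, 2003.

[23] A. Daniely, "Complexity theoretic limitations on learning halfspaces," *STOC*, 2016.

[24] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, "Sum of squares lower bounds for refuting any CSP," *STOC*, 2017.
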